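# INTEGRAL BASES OF A POLYMATROID WITH LARGE EXCHANGE CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an integral polymatroid and a set of terminals in its ground set, we ask how large the exchange capacities between the terminals can be at one integral base. We prove a linking theorem: a nonnegative crossing supermodular requirement on the terminals is met by an integral base if and only if the partition inequalities hold in one integral section and the copartition inequalities hold in a possibly different one. Two consequences follow. (1) If one integral base has capacity at least $k$ from a root to every other terminal, and another has the same in the opposite direction, then for all nonnegative integers $p,q$ with $p+q=k$ some integral base has at least $p$ in one direction and $q$ in the other. (2) If the polymatroid is self-dual and every pair of terminals can separately attain capacity $2k$, then one integral base gives capacity at least $k$ to all ordered pairs of terminals. This extends Nash-Williams' orientation theorem, in its form for a single terminal set, from graphs to all self-dual integral polymatroids. The algorithm underlying the proofs is finite but not polynomial.

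## 1. Introduction

The exchange capacity $\tilde c(x,u,v)$ is the largest amount by which a base $x$ of a polymatroid can be increased at $u$ and decreased at $v$. Fujishige [7] used these numbers as the arc capacities of the auxiliary network of an independent flow, and showed that integral data yield integral optimal flows. We shall consider the following question: given a set $S$ of terminals, how large can the exchange capacities between terminals be made *simultaneously* at an *integral* base? For real bases this is a linear program, since $\tilde c$ is concave in $x$, and bases that serve different pairs can be averaged. For integral bases the linear program can be wrong by a constant factor (Section 4), and the problem is NP-hard [11].

We first examine the sections of a polymatroid, which arise by fixing the coordinates outside $S$. Next, we associate a bipartite graph with two partitions of the ground set and use it to prove a linking theorem (Theorem 1). It implies that bases serving a root in opposite directions can be interpolated by integral bases without any loss (Theorem 2). It also answers the question exactly for self-dual polymatroids (Theorems 3 and 4). Theorem 5 gives tight bounds for arbitrary integral polymatroids.

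When $S$ is the whole ground set, the problem is polyhedral and was solved by Frank [4] and Fujishige [8]; see [6] for hypergraphs. For two terminals it is the polymatroid form of Tutte's linking theorem [16]. For a graph, exchange capacities are the local arc-connectivities of an orientation, and Nash-Williams [15] proved that half of every local edge-connectivity, rounded down, can be retained. His proof and Mader's [14] operate on the edges of the graph, and several proposed extensions are false or NP-hard [2]. For hypergraphs, Király and Lau [13] obtained half of the connectivity of a terminal set in one direction, towards a root (see also [1]). To our knowledge Theorems 1–4 are new when $2<|S|<|E|$, apart from the special cases in these papers. Our proofs use only submodularity and integrality. We treat one terminal set, and do not extend the all-pairs form of Nash-Williams' theorem.

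## 2. Definitions

Let $E$ be a finite set. An *integral polymatroid* $\mathrm P=(E,\rho)$ is given by a nondecreasing submodular function $\rho:2^E\to\mathbb Z$ with $\rho(\emptyset)=0$. Except for the sections at real bases in Section 3, all polymatroids below are integral. A *base* is a real vector $x$ with $x(E)=\rho(E)$ and $x(X)\le\rho(X)$ for all $X\subseteq E$. We write $\chi_u$ and $\chi_X$ for characteristic vectors, and $X+e$ for $X\cup\{e\}$.

We use three standard facts [9]:

- $\rho(X)$ is the maximum of $x(X)$ over all bases.
- For any chain of sets, some integral base satisfies $x(X)=\rho(X)$ on the whole chain.
- The bases lying in a box with integral bounds, if there are any, are the bases of an integral polymatroid.

For a base $x$ and distinct $u,v\in E$, the *exchange capacity* is

$$\tilde c(x,u,v)=\max\{t\mid x+t(\chi_u-\chi_v)\text{ is a base}\}=\min\{\rho(X)-x(X)\mid u\in X,\ v\notin X\}.\tag{2.1}$$

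Define

$$\lambda(X)=\rho(X)+\rho(E-X)-\rho(E),\qquad w(u,v)=\min\{\lambda(X)\mid u\in X,\ v\notin X\}.\tag{2.2}$$

Applying (2.1) to $X$ and $E-X$ gives

$$\tilde c(x,u,v)+\tilde c(x,v,u)\le w(u,v).\tag{2.3}$$

In fact $w(u,v)$ is the maximum of $\tilde c(x,u,v)$ over all bases (Theorem 5).

Fix a set $S\subseteq E$ of *terminals* with $|S|\ge2$, and put $N=E-S$. With $u,v$ ranging over distinct terminals, define

$$w(S)=\min_{u,v}w(u,v),\qquad \kappa(S)=\max_{x\text{ an integral base}}\ \min_{u,v}\tilde c(x,u,v).\tag{2.4}$$

We call $\mathrm P$ *self-dual* if, for some integral vector $d$, the map $x\mapsto d-x$ takes bases to bases. In that case

$$\rho(X)=d(X)+\rho(E-X)-\rho(E),\qquad \rho(X)-\tfrac12d(X)=\tfrac12\lambda(X),\tag{2.5}$$

and $d/2$ is a base, in general not an integral one.

For example, let $E$ be the vertex set of a hypergraph, and let $\rho(X)$ count the hyperedges meeting $X$. An orientation gives each hyperedge one head, its other vertices being tails. The integral bases are the in-degree vectors of orientations. The number $\rho(X)-x(X)$ counts the hyperarcs leaving $X$, so $\tilde c(x,u,v)$ is the maximum number of hyperarc-disjoint paths from $u$ to $v$. For a graph, $\mathrm P$ is self-dual, with $d$ the degree vector and $\lambda$ the cut function.

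## 3. Fundamental Properties of Sections

For a base $x$, define

$$\rho_x(A)=\min\{\rho(A\cup Y)-x(Y)\mid Y\subseteq N\}\qquad(A\subseteq S).\tag{3.1}$$

This function is nondecreasing and submodular, with $\rho_x(\emptyset)=0$ and $\rho_x(S)=x(S)$. Its bases are exactly the restrictions to $S$ of those bases of $\mathrm P$ that agree with $x$ on $N$. We call $(S,\rho_x)$ the *section* at $x$, and an *integral section* if $x$ is integral. Sections on other subsets of $E$ are defined in the same way.

We say that $\mathrm P$ is *reduced* if $\rho(\{e\})\le1$ for every $e\in N$. The following is Helgason's construction [10], applied outside $S$.

**Lemma 1.** Replace each $e\in N$ by a set $N_e$ of at least $\rho(\{e\})$ copies. For a vector $\hat x$ on the new ground set, let $x$ be obtained by summing over each $N_e$. There is a reduced polymatroid $\hat{\mathrm P}$ whose bases are the vectors $\hat x$ that lie in $[0,1]$ on the copies and for which $x$ is a base of $\mathrm P$. The sections at $\hat x$ and at $x$ coincide, and $\mathrm P$ and $\hat{\mathrm P}$ have the same integral sections. If $\mathrm P$ is self-dual and $|N_e|=d(e)$ for all $e\in N$, then $\hat{\mathrm P}$ is self-dual.

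*Proof:* The rank function is

$$\hat\rho(X)=\min_{Y\subseteq N}\Big\{\rho((X\cap S)\cup Y)+\sum_{e\in N-Y}|X\cap N_e|\Big\}.$$

The assertions about sections follow from the description of the bases, since every integral base of $\mathrm P$ lifts to an integral base. In the self-dual case, $d-x\ge0$ for every base $x$, so $d(e)\ge\rho(\{e\})$. The required vector $\hat d$ equals $d$ on $S$ and $1$ on the copies. Q.E.D.

For $W\subseteq N$ and a partition of $N-W$ into possibly empty sets $C,D$, the *$W$-minor* $\mathrm P[C,D]$ has ground set $S\cup W$ and rank function $X\mapsto\rho(X\cup C)-\rho(C)$. It arises by contracting $C$ and deleting $D$, in any order. We write $\mathrm P/e$ and $\mathrm P\backslash e$ for the contraction and the deletion of one element.

**Lemma 2.** If $\mathrm P$ is reduced, its integral sections on $S$ are exactly its $\emptyset$-minors.

*Proof:* Let $x$ be an integral base and $C=\{e\in N\mid x(e)=1\}$. Then $\rho(C)=|C|$. The expression in (3.1) does not increase when an element of $C$ is added to $Y$, or an element of $N-C$ is removed. Hence $\rho_x(A)=\rho(A\cup C)-\rho(C)$.

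Conversely, given $C,D$, take an integral base $x$ with $x(C)=\rho(C)$ and $x(C\cup S)=\rho(C\cup S)$. For $A\subseteq S$ and $Y\subseteq N$, submodularity gives

$$\rho(A\cup Y)\ge\rho(Y\cap C)+[\rho(A\cup C)-\rho(C)]+[\rho((Y\cap D)\cup C\cup S)-\rho(C\cup S)].$$

The first and third terms are at least $x(Y\cap C)$ and $x(Y\cap D)$, respectively. Thus $\rho_x(A)\ge\rho(A\cup C)-\rho(C)$, and the choice $Y=C$ gives equality. Q.E.D.

The next lemma is used only in Theorem 5. Its proof combines the Bixby–Coullard inequality of matroid theory with the skew-supermodularity argument of [5]. It is modelled on the reduction lemma of Chekuri and Korula [3].

**Lemma 3.** For each $e\in N$ there is an integral section on $E-e$ that preserves $w(u,v)$ for all distinct $u,v\in S$.

*Proof:* For $X\subseteq E-e$ put $X'=E-e-X$. Let $R(X)$ be the largest $w(u,v)$ with $u\in S\cap X$ and $v\in S\cap X'$, or $0$ if there is no such pair. In the section at $x(e)=t$, the function (2.2) takes at $X$ the value

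$$\min\{\lambda(X),\ \lambda(X+e),\ \rho(X)+\rho(X')-\rho(E)+t,\ \rho(X+e)+\rho(X'+e)-\rho(E)-t\}.$$

It therefore suffices to find an integer $t$ such that, for all $X,Y\subseteq E-e$,

$$R(X)-\rho(X)-\rho(X')+\rho(E)\le t\le\rho(Y+e)+\rho(Y'+e)-\rho(E)-R(Y).\tag{3.2}$$

The case $X=Y=\emptyset$ ensures that some integral base has $x(e)=t$. We must show that

$$\rho(X)+\rho(X')+\rho(Y+e)+\rho(Y'+e)-2\rho(E)\ge R(X)+R(Y).$$

By submodularity, the left side is at least $\lambda(X\cap Y)+\lambda(X'\cap Y')$, and also at least $\lambda(X\cap Y')+\lambda(X'\cap Y)$. We show that one of these two sums over opposite corners is at least $R(X)+R(Y)$.

We may assume $R(X)\ge R(Y)$ and $R(X)>0$. Let $u,v$ attain $R(X)$. If they lie in opposite corners, we are done. Otherwise both lie in $Y$, say, and both corners inside $Y$ have $\lambda\ge R(X)$. One corner inside $Y'$ has $\lambda\ge R(Y)$, and it is opposite to a corner inside $Y$. Q.E.D.

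## 4. The Covering Problem

A *requirement* is a function $h:2^S\to\mathbb Z_+$ with $h(\emptyset)=h(S)=0$ that is crossing supermodular:

$$h(A)+h(B)\le h(A\cap B)+h(A\cup B)\qquad(A\cap B\ne\emptyset,\ A\cup B\ne S).\tag{4.1}$$

It is *symmetric* if $h(A)=h(S-A)$ for all $A$. A base $x$ *covers* $h$ if

$$\rho(X)-x(X)\ge h(X\cap S)\qquad(X\subseteq E).\tag{4.2}$$

Equivalently, $\rho_x(A)-x(A)\ge h(A)$ for all $A\subseteq S$. The *covering problem* is to find an integral base covering $h$.

Given a root $r\in S$ and integers $p,q\ge0$, we call $x$ *$(p,q)$-connected* if $\tilde c(x,r,v)\ge p$ and $\tilde c(x,v,r)\ge q$ for all $v\in S-r$. This means that $x$ covers the requirement whose value on a nonempty proper subset $A$ is $p$ if $r\in A$ and $q$ if $r\notin A$. For $p=q=k$ it means that all exchange capacities between terminals are at least $k$.

Let $\mathrm Q=(F,\rho)$ be any polymatroid with $S\subseteq F$, and put

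$$\sigma(Z)=\rho(F-Z)-\rho(F).\tag{4.3}$$

This function is submodular. A partition of $F$ is *admissible* if it has at least two parts and every part meets $S$. For admissible partitions $\mathcal X=\{X_i\}$ and $\mathcal Z=\{Z_j\}$, define

$$\alpha_{\mathrm Q}(\mathcal X)=\sum_i\rho(X_i)-\rho(F),\qquad \alpha^*_{\mathrm Q}(\mathcal Z)=\sum_j\sigma(Z_j)+\rho(F).\tag{4.4}$$

The *partition condition* and the *copartition condition* for $\mathrm Q$ are

$$(\Pi)\qquad \alpha_{\mathrm Q}(\mathcal X)\ge\sum_i h(X_i\cap S)\quad\text{for all admissible }\mathcal X,$$

$$(\Pi^*)\qquad \alpha^*_{\mathrm Q}(\mathcal Z)\ge\sum_j h(S-Z_j)\quad\text{for all admissible }\mathcal Z.$$

**Lemma 4.** If a real base of $\mathrm Q$ covers $h$, then $\mathrm Q$ satisfies $(\Pi)$ and $(\Pi^*)$. If $F=S$ and both conditions hold, then an integral base covers $h$.

*Proof:* For the first assertion, sum (4.2) over the sets $X_i$, or over the sets $F-Z_j$.

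The second is a case of the following theorem of Fujishige [8] (see also [4], [9]). Let $g:2^S\to\mathbb Z$, with $g(\emptyset)=0$, be submodular on the pairs occurring in (4.1). Then an integral $y$ with $y(S)=g(S)$ and $y(A)\le g(A)$ for all $A$ exists if and only if every partition $\{A_1,\dots,A_m\}$ of $S$ satisfies

$$\sum_i g(A_i)\ge g(S),\qquad \sum_i g(S-A_i)\ge(m-1)g(S).$$

Take $g=\rho-h$. Since $h\ge0$, the vector $y$ is a base. Q.E.D.

When $N\neq\emptyset$, a real solution does not imply an integral one. Let $S$ be a line of the Fano matroid and $N$ its other four points. For each $s\in S$, the vector $\chi_s+\frac12\chi_N$ is a base, so there is a real $(0,1)$-connected base. Contracting at most one point of $N$ leaves a three-point line on $S$. Contracting two leaves a loop and two parallel points, and contracting more leaves three loops. Hence $\alpha\le1$ for the partition into singletons in every $\emptyset$-minor.

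Now add the rank functions of $k$ copies that share only $S$. The sum has a real $(0,k)$-connected base. By Lemmas 2 and 4, an integral $(0,q)$-connected base requires $2q\le k$.

## 5. Bipartite Graph Associated with Two Partitions

In this section $h$ is a fixed requirement. In Lemmas 5 and 6, $\mathrm Q=(F,\rho)$ is reduced, $e\in F-S$ and $F'=F-e$.

If $\rho(\{e\})=0$ or $\rho(F')<\rho(F)$, then $\rho(X+e)=\rho(X)+\rho(\{e\})$ for all $X\subseteq F'$. In this case $\mathrm Q\backslash e=\mathrm Q/e$, the element $e$ has no effect on (4.4), and both lemmas are immediate. We therefore assume

$$\rho(\{e\})=1,\qquad\rho(F')=\rho(F).\tag{5.1}$$

A set $X\subseteq F'$ *spans* $e$ if $\rho(X+e)=\rho(X)$. A set $Z\subseteq F'$ *cospans* $e$ if $F'-Z$ does not span $e$. Let $\mathcal X,\mathcal Z$ be admissible partitions of $F'$. Suppose that $a$ parts of $\mathcal X$ span $e$ and $b$ parts of $\mathcal Z$ cospan $e$. With $\sigma$ taken in $\mathrm Q$, put

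$$U=\sum_i\rho(X_i)-\rho(F),\qquad U^*=\sum_j\sigma(Z_j)+\rho(F).$$

Direct substitution gives

$$\alpha_{\mathrm Q\backslash e}(\mathcal X)=U,\qquad\alpha_{\mathrm Q/e}(\mathcal X)=U+1-a,\tag{5.2}$$

$$\alpha^*_{\mathrm Q/e}(\mathcal Z)=U^*-1,\qquad\alpha^*_{\mathrm Q\backslash e}(\mathcal Z)=U^*-b.\tag{5.3}$$

Adding $e$ to one part yields an admissible partition of $F$, and every admissible partition of $F$ arises in this way. When $e$ is added to $X_i$ or to $Z_j$, the values in $\mathrm Q$ are

$$\alpha_{\mathrm Q}=\begin{cases}U&\text{if }X_i\text{ spans }e,\\U+1&\text{otherwise,}\end{cases}\qquad \alpha^*_{\mathrm Q}=\begin{cases}U^*-1&\text{if }Z_j\text{ cospans }e,\\U^*&\text{otherwise.}\end{cases}\tag{5.4}$$

**Lemma 5.** If $\mathrm Q\backslash e$ or $\mathrm Q/e$ satisfies $(\Pi)$, then so does $\mathrm Q$. The same holds for $(\Pi^*)$.

*Proof:* The value of $\alpha_{\mathrm Q}$ in (5.4) is at least both values in (5.2), and that of $\alpha^*_{\mathrm Q}$ is at least both values in (5.3). Q.E.D.

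**Lemma 6.** Suppose $\mathrm Q$ satisfies $(\Pi)$ and $(\Pi^*)$. Then it is impossible that one of $\mathrm Q\backslash e$, $\mathrm Q/e$ violates $(\Pi)$ while the other violates $(\Pi^*)$.

*Proof:* Suppose that $\mathcal X$ violates $(\Pi)$ in one minor and $\mathcal Z$ violates $(\Pi^*)$ in the other. Set

$$\Phi=\sum_i[\rho(X_i)-h(X_i\cap S)]+\sum_j[\sigma(Z_j)-h(S-Z_j)].\tag{5.5}$$

If $(\Pi)$ fails in $\mathrm Q\backslash e$ and $(\Pi^*)$ in $\mathrm Q/e$, then (5.2), (5.3) and integrality give

$$\Phi\le-1.\tag{5.6}$$

If $(\Pi)$ fails in $\mathrm Q/e$ and $(\Pi^*)$ in $\mathrm Q\backslash e$, they give

$$\Phi\le a+b-3,\qquad a\ge2,\quad b\ge2.\tag{5.7}$$

Indeed, if $a\le1$ or $b\le1$, then by (5.4) the violated inequality would extend to a violated inequality of $\mathrm Q$. We shall contradict both (5.6) and (5.7).

*The graph.* Form a bipartite graph on the parts of $\mathcal X$ and of $\mathcal Z$, with an edge $ij$ whenever $X_i\cap Z_j\cap S\ne\emptyset$. It has no isolated vertex. For a spanning subgraph $K$, put

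$$X_i^K=\bigcup_{j:\,ij\in K}(X_i\cap Z_j),\qquad Z_j^K=\bigcup_{i:\,ij\in K}(X_i\cap Z_j).$$

Starting from the whole graph, repeatedly delete an edge whose two ends both have degree at least two.

Consider one such deletion, and let $A,B$ be the current terminal sets of the two ends. The sets $A-B$ and $B-A$ are nonempty, and they replace $A$ and $B$. Applying (4.1) to $A$ and $S-B$ gives

$$h(A)+h(S-B)\le h(A-B)+h(S-(B-A)).$$

The final graph $K$ is a disjoint union of stars without isolated vertices, and

$$\sum_ih(X_i\cap S)+\sum_jh(S-Z_j)\le\sum_ih(X_i^K\cap S)+\sum_jh(S-Z_j^K).\tag{5.8}$$

*The stars.* Consider a star with centre $j$ and leaves $i\in L$. The sets $X_i^K$ $(i\in L)$ and $F-Z_j^K$ form an admissible partition of $F$. Condition $(\Pi)$ for this partition reads

$$\sum_{i\in L}\rho(X_i^K)+\sigma(Z_j^K)\ge\sum_{i\in L}h(X_i^K\cap S)+h(S-Z_j^K).$$

For a star with centre $i$ and leaves $j\in L$, apply $(\Pi^*)$ to the sets $Z_j^K$ $(j\in L)$ and $F-X_i^K$. This gives

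$$\rho(X_i^K)+\sum_{j\in L}\sigma(Z_j^K)\ge h(X_i^K\cap S)+\sum_{j\in L}h(S-Z_j^K).$$

Summing over the stars and using (5.8), we obtain

$$\Phi\ge\sum_i[\rho(X_i)-\rho(X_i^K)]+\sum_j[\sigma(Z_j)-\sigma(Z_j^K)].\tag{5.9}$$

*The removed sets.* For any submodular function $\varphi$, the function $I\mapsto\varphi(X)-\varphi(X-I)$ is superadditive on disjoint subsets of $X$. Hence (5.9) implies

$$\Phi\ge\sum_{ij\notin K}\gamma_{ij},\qquad\gamma_{ij}=[\rho(X_i)-\rho(X_i-Z_j)]+[\sigma(Z_j)-\sigma(Z_j-X_i)].\tag{5.10}$$

The sum is over all pairs $(i,j)$ that are not edges of $K$.

Put $I=X_i\cap Z_j$ and $T=F'-Z_j$, and write $\rho(I\mid Y)=\rho(I\cup Y)-\rho(Y)$. Since $X_i-Z_j\subseteq T$,

$$\gamma_{ij}=\rho(I\mid X_i-Z_j)-\rho(I\mid T+e)\ \ge\ \rho(I\mid T)-\rho(I\mid T+e)\ \ge\ 0.$$

Thus $\Phi\ge0$, which contradicts (5.6).

If $X_i$ spans $e$ and $Z_j$ cospans $e$, then $T\cup I\supseteq X_i$ spans $e$ while $T$ does not. So $\rho(I\mid T)-\rho(I\mid T+e)=1$ and $\gamma_{ij}\ge1$. There are $ab$ such pairs. The subgraph of $K$ induced by these $a+b$ parts is a union of stars. When $a,b\ge2$ it cannot be a single star, so it has at most $a+b-2$ edges. Therefore

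$$\Phi\ge ab-(a+b-2)=(a+b-2)+(a-2)(b-2)\ge a+b-2,$$

which contradicts (5.7). Q.E.D.

Lemma 6 does not say that one of the two minors satisfies both conditions, since both may violate the same one. The following induction handles this possibility.

**Lemma 7.** Let $\mathrm P$ be reduced and $W\subseteq N$. If a $W$-minor $\mathrm Q_1$ satisfies $(\Pi)$ and a $W$-minor $\mathrm Q_2$ satisfies $(\Pi^*)$, then some $W$-minor satisfies both.

*Proof:* We use induction on $|N-W|$, for all $\mathrm P$ and $W$ simultaneously. If $W=N$, then $\mathrm Q_1=\mathrm Q_2=\mathrm P$.

Otherwise choose $e\in N-W$. Form the $(W+e)$-minors $\mathrm Q_1'$ and $\mathrm Q_2'$ by the same operations as $\mathrm Q_1$ and $\mathrm Q_2$, omitting the operation on $e$. By Lemma 5 they satisfy $(\Pi)$ and $(\Pi^*)$, respectively. By induction, some $(W+e)$-minor $\mathrm Q$ satisfies both conditions.

If $\mathrm Q\backslash e$ or $\mathrm Q/e$ satisfies both, we are done. Otherwise each violates a condition. By Lemma 6, either both minors satisfy $(\Pi^*)$ or both satisfy $(\Pi)$.

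In the first case, let $\circ$ be the operation applied to $e$ in $\mathrm Q_1$. Then $\mathrm Q_1$ and $\mathrm Q\circ e$ are $W$-minors of $\mathrm P\circ e$ satisfying $(\Pi)$ and $(\Pi^*)$, respectively. The induction hypothesis for $\mathrm P\circ e$ gives the required minor. In the second case, use the operation applied to $e$ in $\mathrm Q_2$. Q.E.D.

## 6. Characterization of Polymatroids with a Covering Integral Base

**Theorem 1.** Let $\mathrm P$ be an integral polymatroid and $h$ a requirement on $S$. An integral base covering $h$ exists if and only if some integral section on $S$ satisfies $(\Pi)$ and some, possibly different, integral section on $S$ satisfies $(\Pi^*)$.

*Proof:* *The "only if" part*: Apply Lemma 4 to the section at a covering integral base.

*The "if" part*: By Lemma 1 we may assume that $\mathrm P$ is reduced. Lemma 2 and Lemma 7 with $W=\emptyset$ give one integral section satisfying both conditions. By Lemma 4, this section has an integral base covering $h$. Together with the fixed coordinates on $N$, it forms an integral base of $\mathrm P$ covering $h$. Q.E.D.

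**Theorem 2.** Suppose an integral polymatroid has a $(p_1,q_1)$-connected integral base and a $(p_2,q_2)$-connected integral base, for the same terminals and root. Then it has a $(p,q)$-connected integral base for all integers $p,q\ge0$ with

$$q\le q_1,\qquad p\le p_2,\qquad p+q\le\min\{p_1+q_1,\ p_2+q_2\}.\tag{6.1}$$

In particular, if $(0,k)$ and $(k,0)$ are attained by integral bases, then so is $(p,k-p)$ for each integer $p$ with $0\le p\le k$.

*Proof:* For a partition with $m\ge2$ parts, the right side of $(\Pi)$ is $(p+q)+(m-2)q$, and that of $(\Pi^*)$ is $(p+q)+(m-2)p$. By (6.1) and Lemma 4, the section at the first base satisfies $(\Pi)$ and the section at the second satisfies $(\Pi^*)$. Apply Theorem 1. Q.E.D.

Averaging the two bases proves the last assertion for real bases. The example in Section 4 shows that a real solution cannot in general be rounded, even with a bounded additive loss.

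**Corollary 1.** Suppose a hypergraph has an orientation with $k$ hyperarc-disjoint paths from $r$ to each other terminal, and an orientation with $k$ such paths from each other terminal to $r$. Then, for all nonnegative integers $p,q$ with $p+q=k$, it has an orientation with $p$ such paths from $r$ to each other terminal and $q$ such paths back. Any integral lower and upper bounds on the in-degrees of non-terminals that both given orientations obey can be retained.

*Proof:* Restrict the polymatroid of Section 2 to the given box. This does not change the exchange capacities between terminals at the bases in the box. Apply Theorem 2. Q.E.D.

**Theorem 3.** Let $\mathrm P$ be a self-dual integral polymatroid and $h$ a symmetric requirement on $S$. An integral base covering $h$ exists if and only if

$$\lambda(X)\ge2h(X\cap S)\qquad(X\subseteq E).\tag{6.2}$$

*Proof:* *The "only if" part*: Add (4.2) for $X$ and for $E-X$.

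*The "if" part*: By (2.5), condition (6.2) says that the real base $d/2$ covers $h$. This property depends only on the section at $d/2$ and on $d$ restricted to $S$. By Lemma 1 we may therefore assume that $\mathrm P$ is reduced.

Let $\rho'$ and $\rho''$ be the rank functions of the $W$-minors $\mathrm P[D,C]$ and $\mathrm P[C,D]$, and put $F=S\cup W$. From (2.5),

$$\rho'(X)=d(X)+\rho''(F-X)-\rho''(F)\qquad(X\subseteq F).$$

It follows that $\alpha_{\mathrm P[D,C]}=\alpha^*_{\mathrm P[C,D]}$. Since $h$ is symmetric,

$$\mathrm P[D,C]\text{ satisfies }(\Pi)\iff\mathrm P[C,D]\text{ satisfies }(\Pi^*).\tag{6.3}$$

We show, by downward induction on $|W|$, that for every $W\subseteq N$ some $W$-minor satisfies both conditions. For $W=N$ this is Lemma 4.

Suppose a $(W+e)$-minor $\mathrm Q$ satisfies both. By Lemma 6, $\mathrm Q\backslash e$ satisfies $(\Pi)$ or $\mathrm Q/e$ satisfies $(\Pi^*)$. Thus some $W$-minor satisfies one of the conditions. By (6.3), some $W$-minor satisfies the other. By Lemma 7, some $W$-minor satisfies both.

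The case $W=\emptyset$, together with Lemma 2 and Theorem 1, completes the proof. Q.E.D.

For a graph, Theorem 3 characterizes the existence of an orientation with at least $h(X\cap S)$ arcs leaving every set $X$. The case $S=E$ is due to Frank [4]. The case in which $h$ is constant on the nonempty proper subsets of $S$ is the single-terminal-set form of Nash-Williams' theorem [15].

**Theorem 4.** If $\mathrm P$ is a self-dual integral polymatroid, then

$$\kappa(S)=\lfloor w(S)/2\rfloor.\tag{6.4}$$

This value is attained at an integral base $x$ with $|2x(e)-d(e)|\le1$ for all $e\in E$.

*Proof:* The inequality $\le$ follows from (2.3). Put $k=\lfloor w(S)/2\rfloor$. Choose $m(e)\equiv d(e)\pmod2$, with $m(e)\in\{0,1\}$ for $e\in N$ and $m(e)\in\{2k,2k+1\}$ for $e\in S$. The bases satisfying $|2x(e)-d(e)|\le m(e)$ for all $e$ form a self-dual integral polymatroid $\mathrm P'$.

By (2.5), the vector $d/2+k(\chi_u-\chi_v)$ is a base of $\mathrm P$, and hence of $\mathrm P'$, for all distinct terminals $u,v$. So $d/2$ is $(k,k)$-connected in $\mathrm P'$. Theorem 3 gives a $(k,k)$-connected integral base $x$ of $\mathrm P'$, which is also $(k,k)$-connected in $\mathrm P$.

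For a terminal $u$, both $x(u)+k$ and $x(u)-k$ obey the bounds defining $\mathrm P'$. Hence $|2x(u)-d(u)|\le m(u)-2k\le1$. Q.E.D.

Theorem 4 can also be stated without polymatroids.

**Corollary 2.** Let $f:2^E\to\mathbb Z$ be symmetric and submodular, with $f(\emptyset)=0$ and $f(X)\equiv|X\cap T|\pmod2$ for a fixed $T\subseteq E$. Let $k\ge0$ be an integer, and suppose $f(X)\ge2k$ whenever $\emptyset\ne X\cap S\ne S$. Then there is a vector $z$, equal to $\pm1$ on $T$ and to $0$ elsewhere, such that $|z(X)|\le f(X)$ for all $X$, and

$$|z(X)|\le f(X)-2k\qquad(\emptyset\ne X\cap S\ne S).$$

*Proof:* Put $d(e)=f(\{e\})$ and $\rho=(f+d)/2$, as in [12]. This is a self-dual polymatroid with $\lambda=f$, and it is integral by the parity assumption. Take $z=2x-d$ with $x$ from Theorem 4. Q.E.D.

Without self-duality, we have the following.

**Theorem 5.** Every integral polymatroid has an integral section on $S$ that preserves $w(u,v)$ for all distinct $u,v\in S$. Moreover, $w(u,v)$ is the maximum of $\tilde c(x,u,v)$ over all bases, this maximum is attained at an integral base, and

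$$\lfloor w(S)/|S|\rfloor\le\kappa(S)\le\lfloor w(S)/2\rfloor.\tag{6.5}$$

Both bounds are attained for all values of $|S|\geq 2$ and $w(S)$.

*Proof:* Repeated use of Lemma 3 gives the section. For two terminals its bases form a segment whose ends are integral and differ by $w(u,v)(\chi_u-\chi_v)$. With (2.3), this proves the second assertion and the upper bound.

In the section, merging all parts but one of a partition increases neither $\alpha$ nor $\alpha^*$, because $\rho$ and $\sigma$ are subadditive on disjoint sets. Both values are therefore at least $w(S)$. A partition has at most $|S|$ parts, so Lemma 4 gives a $(k,k)$-connected integral base for $k=\lfloor w(S)/|S|\rfloor$.

If $E=S$ and $\rho(X)=w$ for all nonempty $X$, then $w(S)=w$ and $\tilde c(x,u,v)=x(v)$, so the lower bound is attained. By Theorem 4, the upper bound is attained by a path on $S$ with every edge replaced by $w$ parallel edges. Q.E.D.

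## 7. Algorithm

The proof of Lemma 7 gives a procedure for Theorems 1–4. Minors are recorded by their contracted and deleted sets.

*Procedure* LINK$(\mathrm P,W,\mathrm Q_1,\mathrm Q_2)$, *for $W$-minors $\mathrm Q_1$ satisfying $(\Pi)$ and $\mathrm Q_2$ satisfying $(\Pi^*)$*

1° If $W=N$, return $\mathrm P$. Otherwise choose $e\in N-W$.

2° Undo the operation on $e$ in $\mathrm Q_1$ and $\mathrm Q_2$, obtaining $\mathrm Q_1'$ and $\mathrm Q_2'$. Set $\mathrm Q\leftarrow$ LINK$(\mathrm P,W+e,\mathrm Q_1',\mathrm Q_2')$.

3° If $\mathrm Q\backslash e$ or $\mathrm Q/e$ satisfies both conditions, return it.

4° If both minors satisfy $(\Pi^*)$, return LINK$(\mathrm P\circ e,W,\mathrm Q_1,\mathrm Q\circ e)$, where $\circ$ is the operation on $e$ in $\mathrm Q_1$. Otherwise return LINK$(\mathrm P\circ e,W,\mathrm Q\circ e,\mathrm Q_2)$, where $\circ$ is the operation on $e$ in $\mathrm Q_2$.

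The procedure makes fewer than $2^{|N-W|+1}$ calls, and the conditions can be tested by enumeration. For a self-dual polymatroid and a symmetric requirement, it is called once for each element of $N$, with a pair of minors related as in (6.3).

A polynomial algorithm for the general covering problem is not to be expected. Deciding whether $\kappa(S)\ge1$ is NP-complete already for the polymatroids of hypergraphs [11]. By contrast, (6.4) computes $\kappa(S)$ for a self-dual polymatroid by $|S|-1$ submodular function minimizations, one for each pair containing a fixed terminal. We do not know how to find a base attaining this value in polynomial time.

Finally, we have not determined whether every self-dual integral polymatroid has an integral base with $\tilde c(x,u,v)\ge\lfloor w(u,v)/2\rfloor$ for all pairs $u,v$ at once, as graphs do [15]. The corresponding requirement need not satisfy (4.1), which is used in (5.8).
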